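# LIMITS OF LEARNING DAGS FROM FEW ROOT CAUSES WITH ARBITRARY VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far the recovery of a directed acyclic graph (DAG) from few root causes extends when nothing is assumed about their values. The data follow a noise-free linear structural equation model (SEM) on $d$ nodes. Each node is a root cause independently with probability $p$, so a sample has $k=pd$ root causes on average. We show that $L^0$ minimization is consistent for all DAGs and values below an exact threshold $k\sim\ln d$, and is not above it. Orienting a chain can require $e^{\Omega(\eta^2k)}$ samples, for any method, even if the values are within relative error $\eta$ of independent uniform ones. We then prove a rigidity theorem describing what remains recoverable. For small $p$ and $k\ge1$, given $4d^2/p^2$ samples, every $L^0$ minimizer is correct with high probability up to relabeling, rescaling, an error of rank $O(k)$ in the equations, and an error in an $O(p)$ fraction of the root causes. For $k\gg\ln d$, no method improves the order of either error with polynomially many samples.

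## 1 INTRODUCTION

The assumption of few root causes says that each sample of a linear SEM is triggered at a small number of nodes. The paper *Learning gene regulatory networks under few root causes assumption* (Anonymous, Theorem 3.2; see also Misiakos et al., 2023) shows that, given exponentially many samples, the true DAG explains the data with the fewest root causes. The objective counts only locations, but the proof also uses independent continuous *values* (Lemma C.8 there). Related guarantees, such as that for robust PCA (Candès et al., 2011), allow arbitrary values on random locations. We ask whether this one can be strengthened in the same way. The question matters whenever the sizes of simultaneous events are coupled, for instance by a conservation law.

Earlier identifiability results do not cover this case. LiNGAM (Shimizu et al., 2006) needs independent inputs. In dictionary learning, Spielman et al. (2012) obtain uniqueness from $O(d\log d)$ samples with independent values. Hillar & Sommer (2015), Garfinkle & Hillar (2019) and Cohen & Gillis (2019) require forms of general position. Awasthi & Vijayaraghavan (2018) study the opposite relaxation, with largely arbitrary locations and random values. Our rigidity theorem can be read as a stability version of the fact that linear maps preserving Hamming weight only permute and rescale coordinates (MacWilliams, 1962). Its hypothesis concerns just one adversarial vector on each sampled support.

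**Contributions.** For noise-free data with independent random locations we provide the following.

- We find the exact density at which $L^0$ minimization stops being consistent for arbitrary values.
- We prove sample lower bounds exponential in $k$ for every method. For arbitrary values and $p\le1/3$ the bound is tight up to a factor $O(d^2)$.
- For $p\le1/2$, we show that polynomially many samples tolerate relative perturbations of uniform values of order $k^{-1/2}$. This is optimal up to a factor of order $\sqrt{\ln d}$.
- For small $p$, we bound the ambiguity left by arbitrary values, and show that the bound has optimal order when $k\gg\ln d$.

## 2 MOTIVATION

Let $d\ge2$, $[d]=\{1,\dots,d\}$, $0<p<1$ and $k=pd$. A matrix is *acyclic* if it is the weighted adjacency matrix of a DAG. It is *monomial* if each row and each column has exactly one nonzero entry. We write $\|\cdot\|_0$ for the number of nonzero entries, and $M[K,J]$ for the submatrix with rows $K$ and columns $J$.

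**Linear SEM.** An acyclic $A$ and root causes $C\in\mathbb R^{n\times d}$ generate the data $X=XA+C$, that is, $X=C(I-A)^{-1}$. The estimator of the source paper solves

$$\min_{B\text{ acyclic}}\ \|X-XB\|_0. \tag{1}$$

A candidate $B$ assigns to the data the root causes

$$X(I-B)=CM,\qquad M=(I-A)^{-1}(I-B). \tag{2}$$

**Locations and values.** A subset is *$p$-random* if it contains each element independently with probability $p$. Throughout, the locations $T_1,\dots,T_n\subseteq[d]$ are independent and $p$-random. We call $C$ *admissible* if its row $c_s$ has support exactly $T_s$ for every $s$.

A *root cause law* is a distribution of $c\in\mathbb R^d$ under which $\operatorname{supp}c$ is $p$-random. The *uniform law*, used in the source paper, has independent nonzero values that are uniform on $[0,1]$. For $0<\eta<1$, an *$\eta$-perturbation* multiplies each entry by a factor in $[1-\eta,1]$, which may depend on the other entries. All our counterexamples have i.i.d. rows.

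**Example.** A recurrence can often be run backwards. Take $x=(0,3,3,1,1,0)$. The chain $1\to\dots\to6$ with unit weights explains it by the root causes $(0,3,0,-2,0,-1)$. The reversed chain explains it by $(-3,0,2,0,1,0)$. Both see the same three events, and they disagree on every edge. One linear relation, that the root causes sum to zero, is responsible. As $k$ grows, such a relation can be enforced by an ever smaller change in each value.

## 3 OUR RESULTS

**Consistency threshold.** The first result shows how few the root causes must be for (1) to work regardless of their values.

**Theorem 3.1.** *Fix $d$ and $p$, and let $n\to\infty$.*

*(a) If $d(1-p)^{d-1}>1$, then with probability tending to one, $A$ is the unique solution of (1) for every acyclic $A$ and every admissible $C$.*

*(b) If $d(1-p)^{d-1}<1$, there is a root cause law with the following property for the chain $A$ with unit weights. With probability tending to one, (1) has a unique solution and it differs from $A$. The number of edges it reverses is asymptotically uniform on $\{0,\dots,d-1\}$.*

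The critical density is $p=1-d^{-1/(d-1)}$, which corresponds to $k=(1+o(1))\ln d$.

**Lower bounds for all methods.** Other estimators can work above the threshold, but they need exponentially many samples.

**Theorem 3.2.** *(a) Let $p\le1/3$ and $\alpha=p(1-p)^{d-1}$. Let $n^*$ be the least $n$ for which some estimator returns $A$ with probability at least $2/3$, for every acyclic $A$ and every root cause law. Then*

$$\frac1{3(d+1)\alpha}\le n^*\le\left\lceil\frac{64d}{\alpha}\right\rceil .$$

*(b) Let $d$ be odd and $0<\eta<1$. The chain with weights $-1$ and its reversal can each be given an $\eta$-perturbation of the uniform law so that the two distributions of $X$ have total variation distance at most $4ne^{-\eta^2k/48}$. Hence, for any estimator that outputs a DAG, in one of the two models the expected fraction of true edges found with the correct direction is at most*

$$\tfrac12+2ne^{-\eta^2k/48}.$$

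The scale $\eta\approx k^{-1/2}$ in part (b) is the right one.

**Theorem 3.3.** *There is an absolute constant $\kappa$ with the following property. Let $p\le1/2$, $\eta\le1/(20\sqrt{k+2})$ and $n\ge\kappa d/p^2$, and draw the rows of $C^0$ independently from the uniform law. With probability at least $1-e^{-d}$, $A$ is the unique solution of (1) for every acyclic $A$ and every $\eta$-perturbation $C$ of $C^0$.*

**Rigidity.** In the example, the two DAGs share all but one of their equations and solve them for different variables. Our main theorem shows that every ambiguity is of this kind, with rank $O(k)$ in place of one.

**Theorem 3.4.** *Let $1/d\le p\le1/100$ and $n\ge4d^2/p^2$. With probability at least $1-e^{-d}$ over the locations, the following holds for every admissible $C$, every $\varepsilon\ge0$ and every invertible $M$. If $\|CM\|_0\le\|C\|_0+\varepsilon nk$, then there is a monomial matrix $\Pi$ with*

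$$\operatorname{rank}(M-\Pi)\le432\,(p+\varepsilon)d,\qquad \|CM-C\Pi\|_0\le14000\,(p+\varepsilon)nk. \tag{3}$$

By (2), every solution $\widehat A$ of (1), with its root causes $\widehat C=X(I-\widehat A)$, therefore satisfies

$$\operatorname{rank}\big((I-\widehat A)-(I-A)\Pi\big)=O(k),\qquad\|\widehat C-C\Pi\|_0=O(pnk). \tag{4}$$

Since $\|C\|_0\approx nk$, the second error is an $O(p)$ fraction of the root causes. For sparse graphs, the rank bound gives exact recovery of individual equations.

**Corollary 3.5.** *On the event of Theorem 3.4, let $A$ have out-degree at most $\Delta$, and let $\widehat A$ solve (1) among DAGs of out-degree at most $\Delta$. Then all but $864(\Delta+1)k$ columns of $I-\widehat A$ are nonzero multiples of distinct columns of $I-A$.*

Finally, no method improves the order of either bound in (4).

**Theorem 3.6.** *Let $4/d\le p\le1/100$ and $\delta=ne^{-k/4}+d^2e^{-np/5}$. There are two models, each a DAG with a root cause law, with the following property. For any estimator $(\widehat A,\widehat C)$, each of the inequalities*

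$$\min_\Pi\operatorname{rank}\big((I-\widehat A)-(I-A)\Pi\big)\ge\frac k{16},\qquad\min_\Pi\|\widehat C-C\Pi\|_0\ge\frac{pnk}{16}$$

*holds with probability at least $(1-\delta)/2$ in one of the two models. The minima are over monomial matrices.*

If $k/\ln d\to\infty$ and $4d^2/p^2\le n\le d^{O(1)}$, then $\delta\to0$, so Theorems 3.4 and 3.6 match up to constants.

## 4 EVALUATION OF THE BOUNDS

Table 1 collects the sample sizes, each under the restrictions of its theorem.

| Values | Target | Samples | Theorem |
|---|---|---|---|
| Uniform, perturbed by $\eta\le 1/(20\sqrt{k+2})$ | $A$ | $O(d/p^2)$ suffice | 3.3 |
| Uniform, perturbed by $\eta$ | 51% of edge directions | $\Omega(e^{\eta^2k/48})$ needed | 3.2(b) |
| Arbitrary | $A$ | $p^{-1}(1-p)^{1-d}$, within a factor $O(d)$ | 3.2(a) |
| Arbitrary | Accuracy (4) | $O(d^2/p^2)$ suffice | 3.4 |

*Table 1: Sample sizes under different assumptions on the values.*

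The guarantee of the source paper can thus be reduced to polynomially many samples. With a different estimator, it can also be extended to arbitrary values. For $k\gg\ln d$ the two improvements cannot be combined, unless the target is weakened as in (4).

**Limitations.** The results concern noise-free data and make no claim that (1) can be solved efficiently. We have not optimized the sample size or the constants in Theorem 3.4. Its bounds are informative as $p\to0$, not at the densities used in the source paper's experiments.

## 5 CONCLUSION

We separated the information in the locations of root causes from the information in their values. With polynomially many samples, sparse random locations determine nearly all root causes up to relabeling and scale, and they determine the equations up to a further error of low rank. Once $k\gg\ln d$, they do not determine edge directions from that many samples. In this regime, orientation requires an assumption on the values in addition to sparsity.

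## REFERENCES

Anonymous. Learning gene regulatory networks under few root causes assumption. Manuscript.

P. Awasthi and A. Vijayaraghavan. Towards learning sparsely used dictionaries with arbitrary supports. *FOCS*, 2018.

K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.*, 97:465–473, 1986.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36, 1989.

E. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *J. ACM*, 58, 2011.

J. Cohen and N. Gillis. Identifiability of complete dictionary learning. *SIAM J. Math. Data Sci.*, 1, 2019.

C. Garfinkle and C. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Trans. Signal Process.*, 67, 2019.

C. Hillar and F. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Trans. Inf. Theory*, 61, 2015.

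S. Khanna, A. Putterman, and M. Sudan. Code sparsification and its applications. *SODA*, 2024.

Y. Li, P. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 62, 2001.

F. J. MacWilliams. *Combinatorial problems of elementary abelian groups*. PhD thesis, Harvard University, 1962.

P. Misiakos, C. Wendler, and M. Püschel. Learning DAGs from data with few root causes. *NeurIPS*, 2023.

H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica*, 7, 1992.

P. Nelson. Almost all matroids are non-representable. *Bull. London Math. Soc.*, 50, 2018.

S. Shimizu, P. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7, 2006.

D. Spielman, H. Wang, and J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.

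## A GLOBAL MINIMIZER

Let $N_i=|\{s:i\in T_s\}|$. For a sum $Z$ of independent $[0,1]$-valued variables with mean $\mu$, we use the Chernoff bounds

$$\mathbb P(Z\le\mu-a)\le e^{-a^2/(2\mu)},\qquad\mathbb P(Z\ge(1+\theta)\mu')\le e^{-\theta^2\mu'/3},$$

valid for $a\ge0$, $\mu'\ge\mu$ and $0\le\theta\le1$. The positive results in this appendix follow the strategy of Spielman et al. (2012): show that the columns of $C$ are the sparsest vectors in their span. We start with a standard observation from LiNGAM.

**Lemma A.1.** *If $A,B$ are acyclic and $I-B=(I-A)\Pi$ with $\Pi$ monomial, then $B=A$.*

*Proof.* Order the nodes so that $A$ is upper triangular. For some permutation $\sigma$, column $j$ of $I-B$ is a multiple of column $\sigma(j)$ of $I-A$. Its $j$-th entry is $1$, so $j\le\sigma(j)$ for all $j$. Thus $\sigma$ is the identity and all multipliers are $1$. □

**Proof of Theorem 3.1(a).** Let $v$ have support $S$ with $|S|=m\ge2$. Then $c_sv\ne0$ whenever $|T_s\cap S|=1$. This event has probability $pf(m)$, where $f(m)=m(1-p)^{m-1}$. The function $f$ is log-concave, with $f(1)=1$ and $f(d)>1$. Hence $f(m)\ge1+\beta$ for $2\le m\le d$ and some $\beta>0$.

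There are finitely many sets $S$. By the law of large numbers, $\|Cv\|_0\ge np(1+\beta)-o(n)$ uniformly over such $v$ and all admissible $C$, while $N_i=np+o(n)$. An invertible $M$ that is not monomial has such a column $v$ and no zero column. Therefore $\|CM\|_0>\|C\|_0$ for large $n$, and Lemma A.1 applies. □

**Proof of Theorem 3.1(b).** Define the law as follows. If $|T|\le1$, let $c$ be the indicator vector of $T$. Otherwise let $c$ be standard Gaussian on the space of vectors that are supported in $T$ and sum to zero. Almost surely its support is $T$, and any $|T|-1$ rows with this support are linearly independent. So a vector $v$ that is not constant on $T$ is orthogonal to fewer than $d$ of these rows.

Put $\alpha=p(1-p)^{d-1}$, so that $d\alpha<p$. There are three kinds of nonzero columns $v$.

1. A constant $v$ has $\|Cv\|_0=nd\alpha+o(n)$.
2. A multiple of $e_i$ has $\|Cv\|_0=N_i=np+o(n)$.
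3. Any other $v$ has $\|Cv\|_0\ge n(p+\alpha)-o(n)$, uniformly in $v$.

To prove the third claim, take a level set of $v$, of size $1\le m\le d-1$. The set $T$ meets both it and its complement with probability $(1-(1-p)^m)(1-(1-p)^{d-m})$. This is log-concave in $m$, so it is at least its endpoint value $p-\alpha$. All but $d2^d$ of these rows have $c_sv\neq0$. Since $v$ has at least two nonzero entries, rows with $|T|=1$ contribute a further probability of at least $2\alpha$.

An invertible $M$ has at most one constant column and at most one multiple of each $e_i$. So for large $n$, the best invertible $M$ consist of a constant column and multiples of all $e_j$ with $j\ne i$, where $i$ maximizes $N_i$. The $N_i$ are i.i.d. binomial. Thus $i$ is unique with probability tending to one, and it is asymptotically uniform on $[d]$.

Let $B_i$ have unit-weight edges $j\to j+1$ for $j\le i-2$ and $j+1\to j$ for $i\le j<d$. In terms of the entries of $c$, its root causes are

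$$(c_1,\dots,c_{i-1},\,-c_{i+1},\dots,-c_d,\ c_1+\dots+c_d).$$

So $B_i$ attains the optimum, and it does so uniquely by Lemma A.1. It differs from $A$ and reverses $d-i$ edges. □

**Proof of Theorem 3.3.** For $v\in\mathbb R^d$ define

$$H_v=\Big\{c:\ |cv|>\eta\sum_i|v_i|c_i\Big\}.$$

If $c^0_s\in H_v$, then $c_sv\ne0$ for every $\eta$-perturbation.

Suppose $v_i,v_j\ne0$ with $i\ne j$, and condition on a support $T$ that meets $\{i,j\}$. Every hyperplane section of a unit cube has volume at most $\sqrt2$ (Ball, 1986). Hence $c^0v$ has density at most $\sqrt2/\|v_T\|_2$. Also $\sum_l|v_l|c^0_l\le\sqrt{|T|}\,\|v_T\|_2$. It follows that $\mathbb P(c^0\notin H_v\mid T)\le2\sqrt2\,\eta\sqrt{|T|}$. Given that $T$ meets $\{i,j\}$, its expected size is at most $k+2$. Jensen's inequality gives

$$\mathbb P(c^0\in H_v)\ge(2p-p^2)\big(1-2\sqrt2\,\eta\sqrt{k+2}\big)\ge\tfrac54p.$$

Each $H_v$ is a union of two halfspaces, so these sets have VC dimension $O(d)$ (Blumer et al., 1989). For a class of VC dimension $D$, $O((D+\ln(1/\delta))/\theta^2)$ samples put all empirical frequencies within $\theta$ of their probabilities, except with probability $\delta$ (Li et al., 2001). Take $\theta=p/10$ and $\delta=e^{-d}$.

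Since $H_{e_i}=\{c_i>0\}$, we get $N_i\le1.1np$ for all $i$. We also get $\|Cv\|_0\ge1.15np$ whenever $\|v\|_0\ge2$. For invertible $M$, choose a permutation $\sigma$ with $M_{\sigma(j),j}\ne0$ for all $j$. Column $j$ of $CM$ has at least $N_{\sigma(j)}$ nonzero entries, and strictly more unless column $j$ of $M$ has a single nonzero entry. Thus $\|CM\|_0>\|C\|_0$ unless $M$ is monomial, and Lemma A.1 applies. □

## B LOWER BOUNDS

**Proof of Theorem 3.2(a).** For the lower bound, let $z\in\mathbb R^{d+1}$ have a $p$-random support. Choose its values to sum to zero unless the support is a singleton. Give the unit-weight chain the root causes $(z_1,\dots,z_d)$, and give its reversal $-(z_2,\dots,z_{d+1})$. Both are root cause laws. The samples are

$$x_j=z_1+\dots+z_j,\qquad x'_j=-(z_{j+1}+\dots+z_{d+1}).$$

They coincide except with probability $(d+1)p(1-p)^d\le(d+1)\alpha$. Success probability $2/3$ in both models requires total variation distance at least $1/3$. Hence $n(d+1)\alpha\ge1/3$.

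For the upper bound, let $n\ge64d/\alpha$. Each singleton has probability $\alpha$, and each larger set has probability at most $\alpha/2$. Except with probability $2^de^{-n\alpha/32}\le e^{-d}$, every singleton occurs more than $3n\alpha/4$ times and every larger set occurs fewer times than that.

Nonzero rows of $X$ on a common line through the origin have proportional root causes, and so they have equal locations. The $d$ lines containing the most nonzero rows are therefore spanned by the rows of $(I-A)^{-1}$. These lines determine $I-A$ up to right multiplication by a monomial matrix. By Lemma A.1 they determine $A$. □

**Proof of Theorem 3.2(b).** Draw $z^0\in\mathbb R^{d+1}$ from the uniform law. The sums of its odd and of its even coordinates both have mean $\mu=p(d+1)/4\ge k/4$. Except with probability $4e^{-\eta^2k/48}$, both lie in $[(1-\eta/2)\mu,(1+\eta/2)\mu]$.

On this event, obtain $z$ by scaling down the parity class with the larger sum until the two sums agree. The factor is at least $(1-\eta/2)/(1+\eta/2)\ge1-\eta$. Off this event, put $z=z^0$.

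Give the forward chain the root causes $(z_1,\dots,z_d)$ and the reversed chain $(z_2,\dots,z_{d+1})$. Both are $\eta$-perturbations of the uniform law. Both samples satisfy

$$x_j+x_{j+1}=z_{j+1}\qquad(1\le j<d).$$

The forward sample is fixed by $x_1=z_1$, and the reversed one by $x_d=z_{d+1}$. When the two sums agree, the forward sample has $x_d=z_d-z_{d-1}+\dots+z_1=z_{d+1}$, so the samples coincide. A union bound over the rows gives the total variation bound.

Let $f$ and $g$ be the fractions of forward and of reversed edges contained in the output. Acyclicity gives $f+g\le1$. Hence $\mathbb E_{\rm forward}f+\mathbb E_{\rm reversed}\,g\le1+4ne^{-\eta^2k/48}$. □

**Proof of Theorem 3.6.** Put $r=\lfloor k/4\rfloor\ge k/8$ and $m=d-r$. Let $G\in\mathbb R^{m\times r}$ be a Vandermonde matrix with distinct nodes, so any $r$ of its rows are independent. The two DAGs are

$$A_1=\begin{pmatrix}0&G\\0&0\end{pmatrix},\qquad A_2=0.$$

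Independently draw a $p$-random $T\subseteq[m]$ and vectors $u,u'\in\{0,1\}^r$ with $p$-random supports. If $|T|>r$, choose $z$ with support exactly $T$ and $zG=u'-u$. This is possible because the solutions supported in $T$ form a nonempty affine space. No coordinate $i\in T$ is constant on that space, since the rows $T\setminus\{i\}$ already span $\mathbb R^r$. If $|T|\le r$, let $z$ be the indicator vector of $T$.

The root causes are $(z,u)$ in the first model and $(z,u')$ in the second. When $|T|>r$, both produce the sample $(z,u')$. Since $0.99k\le pm\le k$, we have $\mathbb P(|T|\le r)\le e^{-(0.74k)^2/(2k)}\le e^{-k/4}$.

Now let $\Pi$ be any monomial matrix. Its last $r$ columns are nonzero in only $r$ rows. On at least $m-r\ge r$ of the first $m$ rows, these columns of $I-A_1-\Pi$ therefore agree with $-G$. Thus

$$\operatorname{rank}(I-A_1-\Pi)\ge r. \tag{5}$$

Let $C_1,C_2$ be the root cause matrices. The support of each of the last $r$ columns of $C_2$ is independent of the support of each column of $C_1$. Two such supports differ in $\operatorname{Bin}(n,2p(1-p))$ positions, which is at least $np$ except with probability $e^{-np/5}$. So, except with probability $d^2e^{-np/5}$,

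$$\|C_2-C_1\Pi\|_0\ge rnp\quad\text{for all monomial }\Pi. \tag{6}$$

With probability at least $1-\delta$, the two data matrices coincide and (6) holds. The estimator then gives the same output in both models, if we couple its internal randomness. Rank and $\|\cdot\|_0$ are subadditive and invariant under multiplication by monomial matrices. By (5), the output has rank error at least $r/2$ for one of the models. By (6), it has root cause error at least $rnp/2$ for one of them. For each type of error, the two probabilities therefore sum to at least $1-\delta$. □

## C RIGIDITY

Throughout this appendix, $p\le1/100$ and $T\subseteq[d]$ is $p$-random. For a subspace $W$, let $\mathcal S(W)=\{\operatorname{supp}w:w\in W\}$.

The proof has three steps. First, a matrix far in rank from all monomial matrices has many columns that are independent on two disjoint sets of rows. Second, such columns create extra nonzero entries, whatever the values are. Third, an error of low rank cannot cancel many root causes.

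**Definition C.1.** Let $t(M)$ be the largest size of a set $J$ of columns for which there are disjoint row sets $K,K'$ such that $M[K,J]$ and $M[K',J]$ are square and nonsingular. The empty set is allowed.

**Lemma C.2.** *If $M$ is invertible, then $\operatorname{rank}(M-\Pi)\le6\,t(M)$ for some monomial $\Pi$.*

*Proof.* Take $J,K,K'$ attaining $t=t(M)$. Let $U$ be the span of the columns in $J$ and the vectors $e_i$ with $i\in K\cup K'$. Then $u=\dim U\le3t$.

Consider a column $j\notin J$. By subtracting combinations of the columns in $J$, we obtain from it a vector $a$ that vanishes on $K$ and a vector $a'$ that vanishes on $K'$. Suppose that $a_i\ne0$ and $a'_{i'}\ne0$ for distinct $i,i'\notin K\cup K'$. Then $J\cup\{j\}$, $K\cup\{i\}$ and $K'\cup\{i'\}$ contradict maximality. So one of $a,a'$ has at most one nonzero entry outside $K\cup K'$.

It follows that every column of $M$ is congruent modulo $U$ to some $\beta e_i$, possibly with $\beta=0$. Choose $d-u$ columns that form a basis modulo $U$. Their scalars $\beta$ are nonzero and their indices $i$ are distinct. Put these vectors $\beta e_i$ in the corresponding columns of $\Pi$, and complete $\Pi$ to a monomial matrix. All but $u$ columns of $M-\Pi$ lie in $U$, so its rank is at most $2u$. □

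The next count is elementary, and we claim no novelty for it. Related counts are used in code sparsification (Khanna et al., 2024). We say that a coordinate set $F$ *determines* $W$ if the only vector of $W$ that vanishes on $F$ is zero.

**Lemma C.3.** *Let $0<\lambda<1$.*

*(a) If $\dim W\le r$, then $\sum_{S\in\mathcal S(W)}\lambda^{|S|}\le(1-\lambda)^{-r}$.*

*(b) Suppose that $F$ determines $W$, and that weights $x_i\ge0$ satisfy $x_i\le\lambda$ for $i\notin F$. Then*

$$\sum_{S\in\mathcal S(W)}\prod_{i\in S}x_i\le\exp\Big(\frac1{1-\lambda}\sum_{i\in F}x_i\Big).$$

*Proof.* (a) We induct on the number of coordinates, the case of none being trivial. If the last coordinate vanishes on $W$, delete it. Otherwise the supports that avoid it belong to a subspace of dimension at most $r-1$. Those that contain it become, after its deletion, supports of a projection of $W$. The sum is at most $(1-\lambda)^{1-r}+\lambda(1-\lambda)^{-r}=(1-\lambda)^{-r}$.

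(b) Fix $U=S\cap F$. The vectors of $W$ that vanish on $F\setminus U$ form a space of dimension at most $|U|$. Apply (a) to its projection outside $F$ and sum over $U$. This gives the bound $\prod_{i\in F}(1+x_i/(1-\lambda))$, which implies the claim. □

The following proposition is the key step. It controls the best possible choice of values on a random support.

**Proposition C.4.** *Let $V\in\mathbb R^{d\times t}$ have a nonsingular $t\times t$ submatrix with row set $K$, and define*

$$w_V(S)=\min\{\|cV\|_0:\operatorname{supp}c=S\}.$$

*Then $\mathbb E\,2^{|T\cap K|-w_V(T)}\le e^{7pk}$. If $V$ has a second such row set $K'$, disjoint from $K$, then*

$$\mathbb E\,2^{|T\cap K|-w_V(T)}\le e^{7pk-pt/4}.$$

*Proof.* Put $q=p/(1-p)$, $\lambda=4q$ and $\gamma=q/(1-\lambda)=p/(1-5p)$. Since $p\le1/100$,

$$-pd+\gamma d+\tfrac98\gamma^2d=p^2d\Big(\frac5{1-5p}+\frac9{8(1-5p)^2}\Big)\le7pk. \tag{7}$$

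Let $R\subseteq[t]$ be uniformly random, and let $W_R=\{c:(cV)_j=0\text{ for all }j\in R\}$. A fixed vector attaining $w_V(S)$ lies in $W_R$ with probability $2^{-w_V(S)}$. Since $\mathbb P(T=S)=(1-p)^dq^{|S|}$,

$$\mathbb E\,2^{|T\cap K|-w_V(T)}\le e^{-pd}\,\mathbb E_RZ_R,\qquad Z_R=\sum_{S\in\mathcal S(W_R)}q^{|S|}2^{|S\cap K|}. \tag{8}$$

Choose $K_R\subseteq K$ with $V[K_R,R]$ square and nonsingular. Then $[d]\setminus K_R$ determines $W_R$. The weights in $Z_R$ are $2q$ on $K$ and $q$ elsewhere. Their sum over $[d]\setminus K_R$ is $q(d+t-2|R|)$. Lemma C.3(b) gives

$$\mathbb E_RZ_R\le e^{\gamma d}\,\mathbb E\,e^{\gamma(t-2|R|)}=e^{\gamma d}(\cosh\gamma)^t\le e^{\gamma d+\gamma^2d/2}.$$

Together with (7) and (8), this proves the first claim.

For the second claim, given $R$, let $Q\subseteq K_R$ be uniformly random. Let $W_{R,Q}$ consist of the vectors of $W_R$ that vanish on $Q$. A set $S$ avoids $Q$ with probability $2^{-|S\cap K_R|}$, so

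$$Z_R=\mathbb E_Q\sum_{S\in\mathcal S(W_{R,Q})}q^{|S|}2^{|S\cap K|}2^{|S\cap K_R|}.$$

The rows of $V[K',R]$ span $\mathbb R^R$. We can therefore choose $L\subseteq K'$ with $|L|=|Q|$ such that $V[(K_R\setminus Q)\cup L,R]$ is nonsingular. Then $F=[d]\setminus(K_R\cup L)$ determines $W_{R,Q}$.

All weights are now at most $4q=\lambda$. Those that were doubled lie outside $F$, and each element of $L$ has weight $q$. So the weights on $F$ sum to $q(d+t-2|R|-|Q|)$, and Lemma C.3(b) yields

$$\mathbb E_RZ_R\le e^{\gamma d}\,\mathbb E\,e^{\gamma(t-2|R|-|Q|)}.$$

The variable $t-2|R|-|Q|$ is distributed as a sum of $t$ independent variables with values $1,-1,-2$ and probabilities $\frac12,\frac14,\frac14$. Each has mean $-\frac14$ and range $3$. By Hoeffding's lemma, the last expectation is at most $e^{-\gamma t/4+9\gamma^2t/8}$. Now use $\gamma\ge p$, $t\le d$, (7) and (8). □

The last lemma handles errors of low rank. It removes several disjoint bases in turn, an idea from graph sparsification (Nagamochi & Ibaraki, 1992).

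**Lemma C.5.** *For every subspace $Y\subseteq\mathbb R^d$ of dimension $r$, there is a set $L$ with $|L|\le3r$ such that*

$$h(T)=\max_{S\in\mathcal S(Y)}\big(3|(S\setminus L)\cap T|-|S|\big)$$

*satisfies $\mathbb E\,e^{h(T)}\le e^{6pr}$.*

*Proof.* View the coordinates as linear functionals on $Y$. For $a=1,2,3$, let $L_a$ be a maximal independent set among the coordinates not yet chosen. Put $L=L_1\cup L_2\cup L_3$. For each $a$, the entries of $y\in Y$ outside $L$ are linear functions of its entries on $L_a$.

For $U\subseteq L_a$, let $Y_{a,U}$ consist of the restrictions to $[d]\setminus L$ of those $y\in Y$ that vanish on $L_a\setminus U$. Then $\dim Y_{a,U}\le|U|$.

Given $S\in\mathcal S(Y)$, choose $a$ so that $U=S\cap L_a$ is smallest, and put $S'=S\setminus L$. Then $S'\in\mathcal S(Y_{a,U})$ and $|S|\ge3|U|+|S'|$. If $U$ is empty, then so is $S'$, and the term of $S$ in the maximum is at most zero. With $z=p^{-1/3}$ we obtain

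$$z^{h(T)}\le1+\sum_{a=1}^3\ \sum_{\emptyset\ne U\subseteq L_a}p^{|U|}\sum_{S'\in\mathcal S(Y_{a,U})}z^{3|S'\cap T|-|S'|}.$$

The innermost term has expectation $\lambda^{|S'|}$, where $\lambda=(1-p)/z+pz^2\le2p^{1/3}\le\frac12$. By Lemma C.3(a), the innermost sum has expectation at most $2^{|U|}$. Hence

$$\mathbb E\,z^{h(T)}\le1+3\big((1+2p)^r-1\big)\le(1+2p)^{3r}\le e^{6pr}.$$

The claim follows because $h\ge0$ and $z>e$. □

**Proof of Theorem 3.4.**

*Reduction to finitely many matrices.* Call two $d\times d$ matrices equivalent if the same minors vanish. Equivalently, the matrices $[\,I\mid M\,]$ have the same column matroid. For $N\ge12$ there are at most $2^{N^3/4}$ representable matroids on $[N]$ (Nelson, 2018, Theorem 1.1). Our assumptions imply $d\ge100$, so there are at most $2^{2d^3}$ classes.

A set $S$ is a support in the row space of a real matrix exactly when no column in $S$ lies in the span of the columns outside $S$. Necessity is clear. For sufficiency, multiply the matrix by a generic vector orthogonal to the columns outside $S$. So the class of $M$ determines the set of pairs $(\operatorname{supp}c,\operatorname{supp}cM)$. In particular, it determines $w_V$ for each column submatrix $V$ of $M$, as well as the supports in the row space of $M$. It also determines $t(M)$ and the rank of $M$.

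*A good event.* For each class of invertible matrices, fix $J,K,K'$ attaining $t=t(M)$. Also fix $K''$ with $M[K'',J^c]$ square and nonsingular. Let $w_J$ and $w_{J^c}$ be the functions $w_V$ of the two column submatrices. For each class of matrices, invertible or not, fix $L$ and $h$ from Lemma C.5 for the row space, whose dimension we denote by $r$.

By independence of the samples and Markov's inequality, each of the following fails with probability at most $e^{-npk}\le e^{-4d^3}$:

$$\ln2\sum_s\big(|T_s\cap K|-w_J(T_s)\big)\le8npk-npt/4, \tag{9}$$

$$\ln2\sum_s\big(|T_s\cap K''|-w_{J^c}(T_s)\big)\le8npk, \tag{10}$$

$$\sum_sh(T_s)\le6npr+npk. \tag{11}$$

Moreover, $|N_i-np|\le np^2$ for all $i$, except with probability $2de^{-np^3/3}\le2de^{-4d/3}$. So all these inequalities hold for all classes, except with probability

$$3\cdot2^{2d^3}e^{-4d^3}+2de^{-4d/3}\le e^{-d}.$$

This event depends only on the locations. We assume it from now on, and take $C,M,\varepsilon$ as in the theorem.

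*The rank bound.* Since $|K|+|K''|=d$, we have $\sum_s(|T_s\cap K|+|T_s\cap K''|)\ge nk-npk$. By (9) and (10),

$$\|CM\|_0\ge\sum_s\big(w_J(T_s)+w_{J^c}(T_s)\big)\ge nk-npk+\frac{npt/4-16npk}{\ln2}.$$

On the other hand, $\|CM\|_0\le\|C\|_0+\varepsilon nk\le nk+npk+\varepsilon nk$. Thus $npt/4\le18npk+\varepsilon nk$, that is, $t\le72k+4\varepsilon d$. Lemma C.2 gives a monomial $\Pi$ with

$$r:=\operatorname{rank}(M-\Pi)\le432(p+\varepsilon)d.$$

*The root cause bound.* Put $D=M\Pi^{-1}-I$, which has rank $r$. Define

$$S_s=\operatorname{supp}(c_sD),\qquad a=\sum_s|S_s|,\qquad b=\sum_s|S_s\cap T_s|.$$

Then $a=\|CM-C\Pi\|_0$. For each row,

$$\|c_sM\|_0=\|c_s+c_sD\|_0\ge|T_s|+|S_s|-2|S_s\cap T_s|.$$

Summing gives $a-2b\le\varepsilon nk$. Next, (11) for the class of $D$ gives

$$3b-a\le\sum_sh(T_s)+3\sum_{i\in L}N_i\le6npr+npk+9(1+p)npr\le16npr+npk.$$

Combining the two inequalities,

$$a=2(3b-a)+3(a-2b)\le32npr+2npk+3\varepsilon nk\le14000(p+\varepsilon)nk.\qquad□$$

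**Proof of Corollary 3.5.** Since $A$ is feasible, Theorem 3.4 applies with $\varepsilon=0$. The matrix $(I-\widehat A)-(I-A)\Pi$ has rank $r\le432k$, and each of its rows has at most $2(\Delta+1)$ nonzero entries. Some $r$ of its rows span its row space. It therefore has at most $2(\Delta+1)r$ nonzero columns. □
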